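# On the best fixed nonnegative kernel in density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ independent observations from a density $f$ on $\mathbb R^d$, consider all estimates

$$f_n(x)=\big(U_n(x)/b_n\big)^{1/k},$$

where $b_n$ is deterministic and $U_n(x)$ is a U-statistic of fixed order $k$ whose kernel is nonnegative and does not depend on $n$. The Hilbert estimates of Devroye and Krzyżak are of this form. We determine how much they can be improved within this class, for densities that are positive and Hölder continuous at $x$. The risk is the $p$th moment of the relative error, $p>1$, with the error truncated if $p\ge k$. The Hilbert estimate has risk asymptotic to $C_*/\log n$, with $C_*$ explicit. In terms of the limit superior at the worst density, $C_*$ is the best constant for homogeneous kernels, and $C_*/p$ is the best constant in the whole class. We construct an estimate that attains it. No member of the class has error $o_P(1/\log n)$ for all these densities. Finally, if nondecreasing functions of such a U-statistic are weakly consistent almost everywhere for every density, then they are almost surely unbounded at almost every $x$ with $f(x)>0$.

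*MSC:* Primary 62G05; secondary 60F15

*Keywords:* Density estimation; Hilbert kernel; Lower bound; U-statistic; Relative stability; Strong convergence

## 1. Introduction

Suppose that $X_1,X_2,\dots$ are independent with common density $f$ on $\mathbb R^d$, and fix an integer $k\ge1$. For $x\in\mathbb R^d$, a *fixed kernel* is a symmetric measurable function $K=K_x:(\mathbb R^d)^k\to[0,\infty)$ that does not depend on $n$. We study the estimates

$$f_n(x)=\left(\frac{U_n}{b_n}\right)^{1/k},\qquad U_n=U_n(x)=\binom nk^{-1}\sum_{A\subseteq\{1,\dots,n\}:\,|A|=k}K(X_A), \tag{1}$$

where $X_A=(X_i)_{i\in A}$ and the $b_n$ are positive numbers. Both $K$ and $b_n$ may depend on $x$ in any way. The kernel is *homogeneous* if

$$K(x+hu_1,\dots,x+hu_k)=h^{-kd}K(x+u_1,\dots,x+u_k),\qquad h>0.$$

These are the kernels for which a bandwidth has no effect.

Write $V_d$ for the volume of the Euclidean unit ball of $\mathbb R^d$, and put

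$$W_i=V_d\|x-X_i\|^d,\qquad R_A=\Big(\sum_{i\in A}W_i^2\Big)^{1/2},\qquad c_k=\frac{2^k}{kV_k}.$$

The homogeneous kernel $K(X_A)=c_kR_A^{-k}$ with $b_n=\log n$ gives the Hilbert estimate of order $k$ of Devroye and Krzyżak (1999). (Singular kernels are set to zero on the null set $R_A=0$.) They proved that it is weakly consistent at almost all $x$ for every $f$. They also showed that it is not strongly consistent for the uniform density, and noted that it converges slowly outside the support. We ask how much a different kernel could gain.

Let $\mathcal F_x$ be the class of densities with $f(x)>0$ such that, for some $s>0$, $f(z)=f(x)+O(\|z-x\|^s)$ as $z\to x$. Fix $p>1$ and $0<T\le\infty$, where $T=\infty$ is allowed only if $p<k$. (For $p\ge k$ the Hilbert estimate has no $p$th moment on $\mathcal F_x$.) Define

$$J_n(f)=\mathbf E\min\left(\left|\frac{f_n(x)}{f(x)}-1\right|,\,T\right)^p,\qquad C_*=\frac pk\int_1^{1+T}\frac{(t-1)^{p-1}}{t^k-1}\,dt<\infty .$$

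**Theorem 1.** *For the Hilbert estimate of order $k$, $J_n(f)\log n\to C_*$ for every $f\in\mathcal F_x$. Furthermore,*

$$\min\ \sup_{f\in\mathcal F_x}\ \limsup_{n\to\infty}\ J_n(f)\log n=\begin{cases}C_* & \text{over the estimates (1) with a homogeneous kernel,}\\[2pt] C_*/p & \text{over all estimates (1).}\end{cases}$$

For example, the Hilbert estimate of order three has mean squared error asymptotic to $2\pi f(x)^2/(9\sqrt3\log n)$ in every dimension. Another kernel of order three halves this, and no estimate (1) of that order does better on all of $\mathcal F_x$.

Theorem 1 follows from Theorems 2 and 3 below. Theorem 4 shows that no fixed kernel gives universal strong consistency, even if the normalized $k$th root is replaced by arbitrary nondecreasing functions. Theorem 5 shows that the Hilbert estimate has the best rate in probability among the estimates (1). Nonnegativity and a fixed order are used throughout. We make no claim about signed kernels or orders that grow with $n$.

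*Earlier work on Hilbert estimates.* The regression version is due to Devroye et al. (1998). Devroye and Krzyżak (2002) studied a product kernel version of the density estimate, which has the form (1) with a homogeneous kernel. The closest result on rates is that of Mitra and Sire (2021). Under regularity conditions, they showed that the excess risk of Hilbert regression is asymptotic to $\sigma^2(x)/\log n$, where $\sigma^2(x)$ is the noise variance. The first assertion of Theorem 1 is a counterpart for densities. These papers analyze particular kernels. We know of no earlier lower bound that covers all nonnegative kernels of a given order.

*Connection with laws of large numbers.* For $k=1$, the relation $U_n/a_n\to1$ in probability is the classical relative stability of sums (Feller, 1971, Section VII.7). Chow and Robbins (1961) proved that it cannot hold almost surely when the mean is infinite. For higher orders, Zhang (1999) and Latała and Zinn (2000) characterized almost sure convergence to zero under conditions on the normalization. We need a nonzero limit, arbitrary normalizations and a sharp constant. Lemma 1 supplies these, and Lemma 4 extends the Chow–Robbins dichotomy to nonnegative U-statistics.

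## 2. The damped estimates

Call $\omega:[0,\infty)\to(0,\infty)$ a *weight* if it is continuously differentiable, eventually nonincreasing, and satisfies

$$|\omega'(t)|\le\frac{\omega(t)}{t+4}. \tag{2}$$

Put $L(r)=\omega(\log_+(1/r))$. The *damped estimate* with weight $\omega$ is (1) with

$$K(X_A)=\frac{c_kL(R_A)}{R_A^k},\qquad b_n=\int_0^{\log n}\omega(t)\,dt .$$

Set $L_n=\omega(\log n)$ and $\varepsilon_n=L_n/b_n$. The weight $\omega\equiv1$ gives the Hilbert estimate, with $\varepsilon_n=1/\log n$. The weight

$$\omega_p(t)=(t+4)^{1/p-1}\log(t+4)$$

gives $b_n\sim p(\log n)^{1/p}\log\log n$ and $\varepsilon_n\sim1/(p\log n)$.

**Theorem 2.** (a) *For every weight and every density, $f_n(x)\to f(x)$ in probability at almost all $x$. At almost all $x$ with $f(x)>0$,*

$$\mathbf P\{f_n(x)>tf(x)\}\sim\frac{\varepsilon_n}{k(t^k-1)},\qquad t>1 .$$

(b) *Let $f\in\mathcal F_x$. For $\omega\equiv1$ we have $J_n(f)\log n\to C_*$ and $f_n(x)-f(x)=O_P(1/\log n)$. For $\omega=\omega_p$ we have $J_n(f)\log n\to C_*/p$.*

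The proof identifies two sources of error. Occasionally $k$ observations fall very close to $x$, which costs $C_*\varepsilon_n$. Distant observations cause a bias, which costs $O(b_n^{-p})$. The weight $\omega_p$ slows the growth of $b_n$ while keeping the second cost negligible.

## 3. The lower bound

Let $f(x)>0$. A density $g$ is a *flattening* of $f$ at $x$ if, for some $\theta\in(0,1)$,

$$g(x)=\theta f(x),\qquad g>\theta f\ \text{ almost everywhere on }\{f>0\}.$$

Every $f\in\mathcal F_x$ has a flattening in $\mathcal F_x$, namely the density proportional to $f(z)(1+\min(1,\|z-x\|))$. Also, $N(x,4I)$ is a flattening of $N(x,I)$. Thus the next theorem already applies to a pair of normal densities.

**Theorem 3.** *Let $f\in\mathcal F_x$, and let $f_n$ be any estimate* (1).

(a) *If the kernel is homogeneous, then $\limsup_n J_n(f)\log n\ge C_*$.*

(b) *If $J_n(g)=O(1/\log n)$ for some flattening $g$ of $f$ at $x$, then $\limsup_n J_n(f)\log n\ge C_*/p$.*

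In particular, an estimate (1) whose risk is $O(1/\log n)$ at each density of $\mathcal F_x$ cannot beat the constant $C_*/p$ at any one of them.

## 4. A basic lemma on U-statistics

We use three standard facts. Let $\mathcal G_n$ be the $\sigma$-algebra of events invariant under permutations of $X_1,\dots,X_n$. First, for $k\le m\le n$,

$$\mathbf E\{U_m\mid\mathcal G_n\}=U_n,\qquad 0\le\binom mkU_m\le\binom nkU_n . \tag{3}$$

The equality is the reverse martingale property (Berk, 1966), and the inequalities hold because $K\ge0$.

Second, $U_n\to\mathbf EK$ almost surely (Hoeffding, 1961). The case $\mathbf EK=\infty$ follows by truncation.

Third, for a square integrable kernel, the variance formula of Hoeffding (1948) gives

$$\operatorname{Var}U_n\le C\sum_{i=1}^kn^{-i}\,\mathbf EK_i^2,\qquad K_i=\mathbf E\{K(X_1,\dots,X_k)\mid X_1,\dots,X_i\}, \tag{4}$$

with $C$ depending only on $k$. Below, $C$ denotes constants that do not depend on $n$.

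**Lemma 1.** *Let $K$ be a fixed kernel, and suppose that $U_n/a_n\to1$ in probability for positive numbers $a_n$.*

(A) *If $m\le n$, $n\to\infty$ and $n/m$ stays bounded, then $a_m/a_n\to1$.*

(B) *If $\mathbf EK=\infty$, then $a_n\to\infty$ and, for every $\lambda>1$,*

$$\liminf_{N\to\infty}\frac1{\log a_N}\sum_{n=k}^N\frac{\mathbf P\{U_n>\lambda a_n\}}n\ \ge\ \frac1{k(\lambda-1)} .$$

The constant is sharp. For the damped estimates $\sum_{n\le N}\varepsilon_n/n\sim\log b_N$, so Theorem 2(a) gives equality.

**Proof of part A.** By (3), the variables $(U_m/U_n)I_{U_n>0}$ are uniformly bounded and have mean $\mathbf P\{U_n>0\}\to1$. They also equal $(a_m/a_n)(1+o_P(1))$. Hence $a_m/a_n$ is bounded, and bounded convergence gives $a_m/a_n\to1$.

**Proof of part B.** Since $U_n\to\infty$, we have $a_n\to\infty$. Fix $\eta\in(0,1)$, put $\alpha_j=(1+\eta)^j$, and let $n_j$ be the first $n$ with $a_n\ge\alpha_j$. By part A, $a_{n_j}\sim\alpha_j$, so $n_j<n_{j+1}$ for large $j$. Also, $a_n\le a_{n_{j+1}}$ for $n\le n_{j+1}$. Part A and a diagonal argument give integers $m_j\to\infty$ with

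$$m_j/n_j\to0,\qquad a_{m_j}\sim\alpha_j .$$

We first remove from $K$ the part that has already stabilized at time $n_j$. The truncation produces a kernel with bounded conditional means, in the spirit of the sub-Bernoulli functions of Zhang (1999). Write $m=m_j$ and $\alpha=\alpha_j$, and define

$$K'(z_1,\dots,z_k)=K(z_1,\dots,z_k)\,\mathbf E\{\min(1,\alpha/U_m)\mid X_1=z_1,\dots,X_k=z_k\},$$

where $\alpha/0=\infty$. Both $K'$ and $K''=K-K'$ are symmetric nonnegative kernels of order $k$. Let $U_n'$ and $U_n''$ be their U-statistics. By symmetry,

$$\mathbf EK'=\mathbf E\min(U_m,\alpha)\le\alpha,\qquad \mathbf EK'\sim\alpha\quad(j\to\infty).$$

Averaging over the $k$-subsets of $\{1,\dots,m\}$ that contain $\{1,\dots,i\}$ gives

$$K_i'\le\binom{m-i}{k-i}^{-1}\binom mk\,\mathbf E\{\min(U_m,\alpha)\mid X_1,\dots,X_i\}\le\alpha m^i .$$

Thus $\mathbf E(K_i')^2\le\alpha^2m^i$, and (4) yields $\operatorname{Var}U_n'\le C\alpha^2m/n$ for $n\ge m$. As $j\to\infty$, Chebyshev's inequality now gives

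$$U''_{n_j}/\alpha\to0,\qquad U''_{n_{j+1}}/\alpha\to\eta\qquad\text{in probability}, \tag{5}$$

and

$$\sum_{n>n_j}\frac{\mathbf P\{U_n'<(1-\eta)\alpha\}}n=O(m_j/n_j)\to0 . \tag{6}$$

Next we bound the growth of a truncated mean. By (3), given $\mathcal G_n$, the variable $U''_{n-1}$ lies in $[0,\,nU_n''/(n-k)]$ and has mean $U_n''$. For $c>0$, the concave function $\min(\cdot,c)$ lies above its chord on this interval. Therefore

$$\mathbf E\{\min(U''_{n-1},c)\mid\mathcal G_n\}\ge\min\big(U_n'',\,c(1-k/n)\big),$$

and so

$$\mathbf E\min(U_n'',c)-\mathbf E\min(U''_{n-1},c)\le\frac{kc}n\,\mathbf P\{U_n''>c(1-k/n)\}. \tag{7}$$

Take $c=\gamma\alpha$, where $\gamma=\lambda(1+\eta)-1+2\eta>\eta$, and sum (7) over $n_j<n\le n_{j+1}$. By (5) and bounded convergence, the left sides add up to $(\eta+o(1))\alpha$.

Let $j$ be large and $n$ in this range. If $U_n''>\gamma\alpha(1-k/n)$ and $U_n'\ge(1-\eta)\alpha$, then

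$$U_n>\big(\lambda(1+\eta)+\eta-\gamma k/n\big)\alpha\ge\lambda a_{n_{j+1}}\ge\lambda a_n .$$

Together with (6), this shows that

$$\sum_{n_j<n\le n_{j+1}}\frac{\mathbf P\{U_n>\lambda a_n\}}n\ge\frac\eta{k\gamma}-o(1).$$

We have $n_j\le N$ whenever $j\le\log a_N/\log(1+\eta)$. The limit inferior in (B) is therefore at least $\eta/(k\gamma\log(1+\eta))$. Letting $\eta\downarrow0$ finishes the proof. □

## 5. Proof of Theorem 2

Put $y=f(x)$, $F(w)=\mathbf P\{W_1\le w\}$ and

$$\delta(r)=\sup_{0<w\le r}|F(w)/w-y| .$$

In this section we assume that $\delta(r)\to0$ as $r\downarrow0$. By the Lebesgue differentiation theorem, this holds at almost all $x$. If $f\in\mathcal F_x$, then $\delta(r)=O(r^{s/d})$.

**Lemma 2.** *For a damped estimate we can write*

$$U_n/b_n=y^k+e_n+\zeta_n+\tau_n,\qquad 0\le\tau_n\le U_n/b_n,$$

*with the following properties.*

(A) *The numbers $e_n$ are deterministic and tend to zero. If $f\in\mathcal F_x$, then $e_n=O(1/b_n)$.*

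(B) *$\mathbf E|\zeta_n|^q=O(\varepsilon_n^q)$ for $1<q<1+1/k$.*

(C) *For large $n$ and all $u>0$, $\mathbf P\{\tau_n>u\}\le C\varepsilon_n/u$. If $y>0$, then $\mathbf P\{\tau_n>uy^k\}\sim\varepsilon_n/(ku)$ for each fixed $u>0$.*

**Proof.** A weight is bounded, and (2) gives $\omega(t)\ge4\omega(0)/(t+4)$. Hence $b_n\to\infty$. Using also that $\omega$ is eventually nonincreasing, we have for large $n$

$$\frac1{C\log^2n}\le\varepsilon_n\le\frac C{\log n},\qquad L(r)\le L_n\max(1,nr)^{1/4}\quad(r>0). \tag{8}$$

By (2), $Q(r)=c_kL(r)r^{-k}$ is decreasing, and $|Q'(r)|\le CL(r)r^{-k-1}$ for $r\ne1$. Note also that $F(w)\le Cw$ for all $w>0$.

Let $A^*$ index the $k$ nearest neighbors of $x$, and put $R^*=R_{A^*}=\min_AR_A$. Split $U_n=M_n+Y_n+Z_n$ as follows. The sum $M_n$ contains the terms with $R_A>1/n$. The variable $Y_n$ is the term of $A^*$ if $R^*\le1/n$, and is zero otherwise. The sum $Z_n$ contains the remaining terms. Set

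$$e_n=\mathbf EM_n/b_n-y^k,\qquad\zeta_n=(M_n-\mathbf EM_n+Z_n)/b_n,\qquad\tau_n=Y_n/b_n .$$

**Proof of part A.** Let $G(r)=\mathbf P\{R_A\le r\}$ for $|A|=k$. As in Devroye and Krzyżak (1999), we compare $W_i$ with the uniform variable $F(W_i)$. For small $r$ this gives

$$2^{-k}V_k\,(y-\delta(r))_+^k\,r^k\le G(r)\le2^{-k}V_k\,(y+\delta(r))^k\,r^k . \tag{9}$$

Now $\mathbf EM_n=\int_{1/n}^1Q\,dG+O(1)$. If $G(r)$ is replaced by $2^{-k}V_ky^kr^k$, the integral becomes $y^k\int_{1/n}^1L(r)\,dr/r=y^kb_n$. Integrating the difference by parts, we obtain

$$|\mathbf EM_n-y^kb_n|\le C+C\int_{1/n}^1\delta(r)L(r)\,\frac{dr}r .$$

The right side is $o(b_n)$, and it is $O(1)$ when $f\in\mathcal F_x$.

**Proof of part B.** For a set $B$ of $l\le k$ indices, $\mathbf P\{R_B\le r\}\le Cr^l$. Consequently,

$$\mathbf E\max(\rho,R_B)^{-a}\le C\rho^{\,l-a}\qquad(\rho>0,\ a>l), \tag{10}$$

where $C$ may depend on $a$. Let $H$ be any symmetric kernel with $0\le H(X_A)\le Q(R_A)I_{R_A>1/n}$, and put $\rho_i=\max(1/n,R_{\{1,\dots,i\}})$. By (8),

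$$H(X_1,\dots,X_k)\le CL_nn^{1/4}\max\big(\rho_i,R_{\{i+1,\dots,k\}}\big)^{1/4-k}.$$

Two applications of (10) give, for $1\le i\le k$,

$$H_i\le CL_nn^{1/4}\rho_i^{1/4-i},\qquad \mathbf EH_i^2\le CL_n^2n^i .$$

By (4), every such $H$ satisfies

$$\operatorname{Var}\left\{\binom nk^{-1}\sum_AH(X_A)\right\}\le CL_n^2 . \tag{11}$$

In particular, $\operatorname{Var}M_n\le CL_n^2$.

Let $\nu$ be the number of $i\le n$ with $W_i\le1/n$, and let $W_{(k+1)}$ be the $(k+1)$st smallest $W_i$. The sum $Z_n$ has at most $\nu^k$ terms, each with $W_{(k+1)}\le R_A\le1/n$. So

$$Z_n\le CL_n\,\nu^k\,(nW_{(k+1)})^{-k}.$$

The variable $\nu$ is binomial with bounded mean, so each of its moments is bounded. Moreover, $\mathbf P\{nW_{(k+1)}\le u\}\le Cu^{k+1}$. Hölder's inequality gives $\mathbf EZ_n^q=O(L_n^q)$ for $1<q<1+1/k$, and (B) follows.

**Proof of part C.** By (8), $\tau_n>u$ implies $\binom nk(R^*)^k<c_k\varepsilon_n/u$. The union bound and $G(r)\le Cr^k$ give the first claim.

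For the second, define $r_n$ by $\binom nkr_n^k=c_k\varepsilon_n/(uy^k)$. By (8), $nr_n\to0$ and $|\log(nr_n)|=O(\log\log n)$. Hence (2) gives $L(\beta r_n)\sim L_n$ for each fixed $\beta>0$. Since $Q$ is decreasing, for every $\beta>1$ and all large $n$,

$$\{R^*\le r_n/\beta\}\subseteq\{\tau_n>uy^k\}\subseteq\{R^*\le\beta r_n\}.$$

Two distinct $k$-sets cover at least $k+1$ indices. So, for $nr\le1$, Bonferroni's inequalities give

$$\mathbf P\{R^*\le r\}=\binom nkG(r)+O\big((nr)^{k+1}\big).$$

By (9), $\binom nkG(\beta^{\pm1}r_n)\sim\beta^{\pm k}\varepsilon_n/(ku)$. Let $\beta\downarrow1$. □

Lemma 2 shows that $U_n/b_n\to y^k$ in probability. Since $\mathbf P\{|e_n+\zeta_n|>\eta\}=o(\varepsilon_n)$ for every $\eta>0$, part C also yields the tail formula of Theorem 2(a). If $\omega\equiv1$ and $f\in\mathcal F_x$, all three error terms are $O_P(1/\log n)$, and hence so is $f_n(x)-f(x)$.

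It remains to compute the risk for $f\in\mathcal F_x$. Put

$$\psi(u)=\min\big(|(1+u)^{1/k}-1|,\,T\big),\qquad \tau=\tau_n/y^k\ge0,\qquad \xi=(e_n+\zeta_n)/y^k\ge-1 .$$

Then $J_n(f)=\mathbf E\psi(\tau+\xi)^p$. By part C and dominated convergence,

$$\frac{\mathbf E\psi(\tau)^p}{\varepsilon_n}=\int_1^{1+T}p(t-1)^{p-1}\,\frac{\mathbf P\{\tau>t^k-1\}}{\varepsilon_n}\,dt\to C_* .$$

Choose $1<q<\min(p,1+1/k)$. We have $\psi(u)\le|u|$. Because $T<\infty$ or $p<k$, we also have $\psi(u)^p\le C|u|^q$. Using the first bound when $|\zeta_n|\le|e_n|$ and the second otherwise, we find

$$\mathbf E\psi(\xi)^p=O(b_n^{-p}+\varepsilon_n^q).$$

This is $o(\varepsilon_n)$ for $\omega\equiv1$ and for $\omega=\omega_p$. Concavity of the $k$th root gives $|\psi(\tau+\xi)-\psi(\tau)|\le\psi(\xi)$. By Minkowski's inequality, $J_n(f)\sim C_*\varepsilon_n$ for both weights. This proves Theorem 2. □

## 6. Proof of Theorem 3

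Lemma 1 shows that fast growth of $b_n$ causes large errors. The next lemma shows that slow growth causes a bias.

**Lemma 3.** *Let $g$ be a flattening of $f$ at $x$, let $\mathbf E_fK>0$, and let $b_n=o(\log n)$. Then it is impossible that both $U_n-f(x)^kb_n\to0$ in probability under $f$ and $U_n-g(x)^kb_n\to0$ in probability under $g$.*

**Proof.** The density $g^*=(g-\theta f)/(1-\theta)$ is positive almost everywhere on $\{f>0\}$. We may therefore choose $\kappa$ with $0<\kappa<\mathbf E_{g^*}K$.

Up to order, a sample of size $n$ from $g$ consists of the first $N$ terms of an i.i.d. sequence from $f$ and the first $n-N$ terms of one from $g^*$. Here $N$ is binomial $(n,\theta)$ and independent of both sequences. Put $m=\lfloor\theta n-n^{2/3}\rfloor$, so that $\mathbf P\{N\ge m\}\to1$. Discard the terms of $U_n$ that mix the two sequences, and apply the strong law to the second one. With probability tending to one,

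$$U_n^g\ge\binom mk\binom nk^{-1}U_m^f+(1-\theta)^k\kappa,$$

where the superscripts indicate the density. The ratio of binomial coefficients is $\theta^k+O(n^{-1/3})$. If both convergences held, we would get

$$g(x)^k(b_n-b_m)\ge(1-\theta)^k\kappa-o(1).$$

There would then be $c>0$ and $n_0$ such that $b_n\ge b_m+c$ and $\theta n/2\le m<n$ for all $n\ge n_0$. Iteration gives $b_n\ge c\log(n/n_0)/\log(2/\theta)$, contradicting $b_n=o(\log n)$. □

We turn to the theorem. Let $\Lambda=\limsup_nJ_n(f)\log n$, which we may assume is finite. Then $U_n/a_n\to1$ in probability under $f$, where $a_n=f(x)^kb_n$. In particular, $\mathbf E_fK>0$. We claim that

$$\limsup_{n\to\infty}\frac{\log b_n}{\log\log n}\le\frac\Lambda{C_*}. \tag{12}$$

If $\mathbf E_fK<\infty$, then $b_n$ is bounded and (12) is clear. Otherwise, we start from

$$J_n(f)\ge\int_1^{1+T}p(t-1)^{p-1}\,\mathbf P\{U_n>t^ka_n\}\,dt .$$

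Lemma 1(B) and Fatou's lemma give

$$(C_*-o(1))\log a_N\le\sum_{n=n_0}^N\frac{J_n(f)}n\le(\Lambda+o(1))\log\log N$$

for a large fixed $n_0$. This proves (12).

**Proof of part (a).** The kernel $\min(K,c_kR_A^{-k})$ is homogeneous and is not almost everywhere zero. By scaling, its Lebesgue integral over the shell $\{e^{-j-1}<R_A\le e^{-j}\}$ is the same positive number for all $j$. Since $f\ge f(x)/2$ near $x$, the kernel

$$H=\min(K,c_kR_A^{-k})\,I_{R_A>1/n}$$

has $\mathbf EH\ge c\log n$ for some $c>0$ and all large $n$. By (11) with $\omega\equiv1$, its U-statistic has bounded variance. Hence $\mathbf P\{U_n\ge(c/2)\log n\}\to1$, and $\liminf b_n/\log n>0$. Now (12) gives $\Lambda\ge C_*$.

**Proof of part (b).** Suppose that $\Lambda<C_*/p$. By (12), $b_n=o((\log n)^{1/p})$. By Markov's inequality, the relative error is $O_P((\log n)^{-1/p})$ under both $f$ and $g$. Thus, under $f$,

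$$U_n-f(x)^kb_n=O_P\big(b_n(\log n)^{-1/p}\big)=o_P(1),$$

and likewise under $g$. This contradicts Lemma 3. Theorem 3 is proved, and with it Theorem 1. □

## 7. Impossibility of strong convergence

Devroye and Krzyżak (1999) proved that their estimates are not strongly consistent for the uniform density, and stated without proof that this is so for every density. The same failure occurs for every fixed kernel, and for the wider class of estimates

$$f_n(x)=\varphi_n(U_n(x)), \tag{13}$$

where each $\varphi_n:[0,\infty)\to\mathbb R$ is deterministic and nondecreasing, and may depend on $x$.

**Theorem 4.** *Suppose that an estimate* (13) *is weakly consistent at almost all $x$ for every density. Then, for every density $f$ and almost all $x$ with $f(x)>0$,*

$$\limsup_{n\to\infty}f_n(x)=\infty\ \text{ almost surely},\qquad \sum_n\frac{\mathbf P\{f_n(x)>tf(x)\}}n=\infty\ \text{ for all }t>1 .$$

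So these probabilities cannot be $O(1/(\log n\,(\log\log n)^{a}))$ for any $a>1$. By Theorem 2(a), the weight $\omega(t)=1/(t+4)$ achieves $a=1$.

We need one more lemma. Its stopping argument is modeled on the martingale proof of the ballot theorem.

**Lemma 4.** *Let $K$ be a fixed kernel with $\mathbf EK=\infty$, and let $a_n$ be any positive numbers. Then either $\limsup U_n/a_n=\infty$ almost surely, or $U_n/a_n\to0$ in probability along a subsequence.*

**Proof.** By the Hewitt–Savage law, $\limsup U_n/a_n$ is almost surely constant. Suppose that it is less than some $c<\infty$. Since $U_n\to\infty$, we have $a_n\to\infty$. Let $N$ run through the infinitely many indices with $a_N=\max_{n\le N}a_n$. Along them,

$$\pi_N=\mathbf P\Big\{\max_{k\le n\le N}U_n>ca_N\Big\}\to0 .$$

Let $E=\{U_N\le ca_N\}$. By (3), the variables $U_nI_E$, $n=N,N-1,\dots,k$, form a bounded martingale, which grows by a factor of at most $k+1$ in each step. Stop it when it first exceeds $ca_N$, or at $n=k$ if it never does. Optional stopping gives

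$$\mathbf E\{U_NI_E\}\le(k+1)ca_N\pi_N+\mathbf E\min(U_k,ca_N)=o(a_N).$$

As $\mathbf P\{E\}\to1$, we conclude that $U_N/a_N\to0$ in probability. □

**Proof of Theorem 4.** Consider the continuous functions on $\mathbb R^d$ with a positive infimum and a finite limit at infinity. Let $\mathcal D$ be a countable subset that is dense in the supremum norm and contains the constant $1$. Put $f_w=fw/\int fw$, and write $U_n^w$ for the statistic under $f_w$.

Fix $x$ with $0<f(x)<\infty$ at which the estimate is consistent for all $f_w$, $w\in\mathcal D$. This excludes only a null subset of $\{f>0\}$. Since $\varphi_n$ is nondecreasing, for $v,w\in\mathcal D$ and any coupling of the samples,

$$f_v(x)<f_w(x)\quad\Longrightarrow\quad\mathbf P\{U_n^v<U_n^w\}\to1 . \tag{14}$$

By Lemmas 1(B) and 4, it suffices to prove three facts under $f$:

(A) $\mathbf EK=\infty$.

(B) $U_n/a_n\to1$ in probability for some positive $a_n$.

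(C) For each $t>1$ there is $\lambda>1$ such that $\varphi_n(\lambda a_n)>tf(x)$ for all large $n$.

**Proof of part A.** Suppose that $\mathbf EK<\infty$. For bounded measurable $w\ge0$ with $\int fw>0$, let $\Theta(w)$ be the mean of $K$ under $f_w$.

Any two such functions $v,w$ are almost everywhere limits of uniformly bounded sequences $v_j,w_j\in\mathcal D$ with $v_j(x)\to0$ and $w_j(x)\to1$. To obtain these, modify continuous approximations on shrinking balls around $x$. For large $j$ we have $f_{v_j}(x)<f_{w_j}(x)$, so (14) and the strong law give $\Theta(v_j)\le\Theta(w_j)$. By dominated convergence, $\Theta(v)\le\Theta(w)$. Hence $\Theta$ is constant, and

$$\mathbf E\Big\{\big(K(X_1,\dots,X_k)-\Theta(1)\big)\prod_{i=1}^kw(X_i)\Big\}=0$$

for all bounded measurable $w\ge0$.

Take $w=\sum_{i=1}^kt_iI_{B_i}$ with $t_i\ge0$ and Borel sets $B_i$. The coefficient of $t_1\cdots t_k$ shows that $K-\Theta(1)$ has zero integral over $B_1\times\dots\times B_k$ under the law of $(X_1,\dots,X_k)$. So $K=\Theta(1)$ almost surely, under $f$ and under every $f_w$. This contradicts (14).

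**Proof of part B.** If $0<\theta<1$ and $1\le t<1/\theta$, there is $w\in\mathcal D$ with

$$f_w(x)>tf(x),\qquad\theta f_w\le f . \tag{15}$$

Indeed, choose $t'\in(t,1/\theta)$ and take a continuous function with values in $[1,t']$ that equals $t'$ at $x$ and $1$ outside a small ball. Any sufficiently close member of $\mathcal D$ will do.

Draw a sample from $f_w$. Independently keep each point with probability $\theta$, and otherwise replace it by a draw from $(f-\theta f_w)/(1-\theta)$. The result is a sample from $f$. Let $\Gamma_n$ be the fraction of $U_n^w$ contributed by the $k$-sets that are kept, with $\Gamma_n=\theta^k$ if $U_n^w=0$. Then

$$U_n\ge\Gamma_nU_n^w,\qquad0\le\Gamma_n\le1,\qquad\mathbf E\Gamma_n=\theta^k . \tag{16}$$

Use (15) with $t=1$, and let $\tilde U_n$ be an independent copy of $U_n$. For $\eta\in(0,1)$, (14), (16) and Markov's inequality give

$$\mathbf P\{U_n\le(1-\eta)\tilde U_n\}\le\mathbf P\{U_n^w\le\tilde U_n\}+\mathbf P\{\Gamma_n<1-\eta\}\le o(1)+\frac{1-\theta^k}\eta .$$

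Since $\theta$ can be arbitrarily close to $1$, the left side tends to zero. In particular $\mathbf P\{U_n=0\}\to0$, so a median $a_n$ of $U_n$ is positive for large $n$. By independence, each of $\mathbf P\{U_n\le(1-\eta)a_n\}$ and $\mathbf P\{U_n\ge a_n/(1-\eta)\}$ is at most twice the left side. This proves (B).

**Proof of part C.** Use (15) and (16) with $\theta=1/(2t)$. We have $\mathbf P\{\Gamma_n\ge\theta^k/2\}\ge\theta^k/2$. The events $U_n\le2a_n$ and $\varphi_n(U_n^w)>tf(x)$ have probability tending to one. For large $n$ the three events therefore intersect, and on the intersection $U_n^w\le4\theta^{-k}a_n$. By monotonicity of $\varphi_n$, (C) holds with $\lambda=4\theta^{-k}$. □

## 8. The rate in probability

The risk in Theorem 1 comes from rare events, which leaves open the possibility of a much smaller typical error. By Theorem 2(b), the Hilbert estimate has error $O_P(1/\log n)$ on $\mathcal F_x$. This rate is also the best possible.

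**Theorem 5.** *Let $f(x)>0$ and let $g$ be a flattening of $f$ at $x$. No estimate* (1) *has error $o_P(1/\log n)$ at $x$ under both $f$ and $g$.*

**Proof.** Suppose that one does. Under $f$ we then have $U_n=a_n(1+o_P(1/\log n))$, where $a_n=f(x)^kb_n$. In particular, $\mathbf E_fK>0$.

Take $k$ disjoint blocks of $n$ observations, and let $D_n$ be the average of $K$ over the $n^k$ sets that contain one observation from each block. For nonempty $I\subseteq\{1,\dots,k\}$, let $S_I$ be the sum of $K$ over all $k$-subsets of the union of the blocks in $I$. Then $S_I$ is distributed as $\binom{|I|n}kU_{|I|n}$, and inclusion–exclusion gives $n^kD_n=\sum_I(-1)^{k-|I|}S_I$. By Lemma 1(A),

$$D_n=t_n+o_P(a_n/\log n),\qquad t_n=n^{-k}\sum_{j=1}^k(-1)^{k-j}\binom kj\binom{jn}ka_{jn}.$$

The coefficients of the $a_{jn}$ are bounded and add up to one, as the case $K\equiv1$ shows. Hence $t_n\sim a_n$.

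By halving each block, we can write $D_{2n}$ as the average of $2^k$ variables, each distributed as $D_n$. Therefore $D_{2n}=t_n+o_P(a_n/\log n)$ as well, and

$$t_{2n}/t_n=1+o(1/\log n).$$

Multiplying along the powers of two gives $\log t_{2^j}=o(\log j)$. By Lemma 1(A), $b_n=(\log n)^{o(1)}$. It follows that $U_n-f(x)^kb_n\to0$ in probability under $f$, and $U_n-g(x)^kb_n\to0$ in probability under $g$. This contradicts Lemma 3. □

## References

Berk, R.H., 1966. Limiting behavior of posterior distributions when the model is incorrect. Ann. Math. Statist. 37, 51–58.

Chow, Y.S., Robbins, H., 1961. On sums of independent random variables with infinite moments and "fair" games. Proc. Nat. Acad. Sci. USA 47, 330–335.

Devroye, L., Györfi, L., Krzyżak, A., 1998. The Hilbert kernel regression estimate. J. Multivariate Anal. 65, 209–227.

Devroye, L., Krzyżak, A., 1999. On the Hilbert kernel density estimate. Statist. Probab. Lett. 44, 299–308.

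Devroye, L., Krzyżak, A., 2002. New multivariate product density estimators. J. Multivariate Anal. 82, 88–110.

Feller, W., 1971. An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley, New York.

Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 293–325.

Hoeffding, W., 1961. The strong law of large numbers for U-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina.

Latała, R., Zinn, J., 2000. Necessary and sufficient conditions for the strong law of large numbers for U-statistics. Ann. Probab. 28, 1908–1924.

Mitra, P.P., Sire, C., 2021. Parameter-free statistically consistent interpolation: dimension-independent convergence rates for Hilbert kernel regression. arXiv:2106.03354 (revised as "AI without networks").

Zhang, C.-H., 1999. Sub-Bernoulli functions, moment inequalities and strong laws for nonnegative and symmetrized U-statistics. Ann. Probab. 27, 432–453.
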